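# Near-Optimal Bounds on the Query Complexity of Testing Surface Area via Local Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The surface area of a classifier's decision boundary controls how often small random perturbations change its predictions. Whether this area is at most $S$ can be tested with a number of label queries that depends on neither $S$ nor the dimension, but the optimal number has remained unknown. To reject classifiers that are $\varepsilon$-far from area $(1+\eta)S$, the best known analysis uses about $1/(\varepsilon\eta^3)$ queries. In this work, we separate inputs into stable and unstable ones and construct a statistic to which stable inputs contribute nothing. With $\zeta=\max\{\eta,\varepsilon\}$, the resulting tester makes $O(\log(2/\zeta)/(\varepsilon\zeta))$ queries whenever $S\ge40/\zeta$, on the torus and in Gaussian space of any dimension. We also prove that $\Omega(1/(\varepsilon\zeta))$ queries are necessary once $S\ge\zeta^{-2}$. Both bounds include exact testing, $\eta=0$. For unions of $k$ intervals we obtain the tight bound $\Theta(\varepsilon^{-1}\min\{\sqrt k,1/\varepsilon\})$. The previous bound independent of $k$ was $O(\varepsilon^{-3.5})$.

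## 1. Introduction

A deployed classifier can often be examined only through its predictions. One basic measure of its robustness is the area of its decision boundary. This area cannot be estimated from finitely many queries, because a change of negligible volume can increase it arbitrarily. It can, however, be *tested*: accept if the area is at most $S$, and reject if the classifier is $\varepsilon$-far from every classifier of area at most $(1+\eta)S$.

Kearns and Ron [2] introduced the one-dimensional problem, which is to test unions of $k$ intervals. Balcan et al. [3] solved it with $\eta=0$ and $O(\varepsilon^{-4})$ queries. Kothari et al. [4] improved this to $O(\varepsilon^{-3.5})$ and gave the first tester in higher dimensions, for $1+\eta>4/\pi$. Neeman [5] then showed that the same test works for every $\eta>0$. It has since been used as a subroutine for testing low-dimensional structure [6].

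These results leave the optimal dependence on the accuracy undetermined, even on the line. The testers of [3, 4, 5] all estimate one global quantity, the probability that two nearby points receive different labels.

Recently, Nuhu et al. [1] proposed an alternative to global robustness terms in generalization bounds. They perturb each input, call it stable or unstable according to the labels of its neighbors, and weight the worst-case term by the proportion of unstable inputs. We make a similar split in surface area testing. One random neighbor decides whether an input is stable, and only unstable inputs are examined further. We then show that the instability responsible for the variance of our statistic also measures area that can be removed cheaply. A larger variance therefore comes with a larger margin for error.

Our contributions are the following, where $\zeta=\max\{\eta,\varepsilon\}$.

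- We give a two-round tester with $O(\log(2/\zeta)/(\varepsilon\zeta))$ queries in every dimension, for $S\ge40/\zeta$. It allows $\eta=0$.
- We prove a lower bound for all adaptive testers. For $S\ge40/\zeta^2$, it matches the upper bound within one logarithmic factor.
- We determine the complexity of testing unions of intervals up to constants, for all $k$, $\varepsilon$ and $\eta$. This also gives their label complexity in the active testing model of [3].

Section 2 gives the definitions and the existing bounds. Section 3 states our results, Section 4 describes the testers, and Section 5 compares the bounds. Section 6 concludes. Proofs are in Appendix A, and Appendix B treats small $S$.

## 2. Preliminaries

This section fixes the terminology, recalls the existing testers, and identifies the causes of their cost.

### 2.1 Terminology definitions

The input space $(\Omega,\mu)$ is either the torus $\mathbb R^n/\mathbb Z^n$ with the uniform measure or $\mathbb R^n$ with the standard Gaussian measure. A classifier is the indicator $f=\mathbf 1_A$ of a measurable set. Throughout, $0<\varepsilon\le1/40$ and $0\le\eta\le1$.

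**Surface area.** We use the perimeter
$$\mathrm{Per}(A)=\sup\Big\{\int_A\mathrm{div}_\mu z\,d\mu:\ z\text{ Lipschitz with compact support},\ |z|\le1\Big\}.\tag{1}$$
Here $\mathrm{div}_\mu z=\mathrm{div}\,z$ on the torus and $\mathrm{div}_\mu z=\mathrm{div}\,z-\langle x,z\rangle$ in Gaussian space. For a smooth set, (1) is the area of the boundary weighted by the density of $\mu$.

**Tester.** The set $A$ is *far* if $\mu(A\triangle B)>\varepsilon$ for every $B$ with $\mathrm{Per}(B)\le(1+\eta)S$. An $(S,\eta,\varepsilon)$-tester queries values of $f$. It accepts with probability at least $2/3$ if $\mathrm{Per}(A)\le S$, and rejects with probability at least $2/3$ if $A$ is far.

**Neighbors.** Let $X\sim\mu$, and let $Z$ be an independent standard Gaussian vector. The neighbors of the input $X$ are
$$X_t=X+tZ\ \ \text{(torus)},\qquad X_t=X\cos t+Z\sin t\ \ \text{(Gaussian space)}.$$
In both cases $(X_t)_{t\in\mathbb R}$ is stationary, and its velocity at time $t$ is a standard Gaussian vector independent of $X_t$.

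**Unstable input.** Let $R$ be an independent random time, specified in Section 3. The input is *unstable* if $f(X_R)\ne f(X_0)$, and *stable* otherwise.

### 2.2 Notations

We write $b(t)=f(X_t)$ for the labels and $N(t)=\Pr[b(0)\ne b(t)]$ for the noise sensitivity. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $I=\varphi\circ\Phi^{-1}$. All implied constants are absolute.

We use three standard facts about sets of finite perimeter [11].

- **Approximation.** There are smooth $g_i\to\mathbf 1_A$ in $L^1(\mu)$ with $\int|\nabla g_i|\,d\mu\to\mathrm{Per}(A)$.
- **Coarea.** For smooth $u$ and measurable $\psi\ge0$, we have $\int\psi(u)|\nabla u|\,d\mu=\int\psi(s)\,\mathrm{Per}(\{u>s\})\,ds$.
- **Locality.** The perimeter is the total mass of a measure $\mathrm{Per}(A;\cdot)$. On an open set, this measure depends only on the part of $A$ in that set. It is at most the weighted $(n-1)$-dimensional Hausdorff measure.

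### 2.3 Noise-sensitivity-based testers

To our knowledge, the following are the best earlier bounds that are independent of $k$ and $S$. We quote them for comparison only.

**Theorem 1 (Kothari et al. [4]).** *Unions of $k$ intervals can be tested with $\eta=0$ and $O(\varepsilon^{-3.5})$ queries.*

**Theorem 2 (Neeman [5]).** *For every $\eta>0$, surface area can be tested in every dimension with $\mathrm{poly}(1/\eta)/\varepsilon$ queries.*

The analysis behind Theorem 2 gives about $1/(\varepsilon\eta^3)$ queries. It rests on the following two facts. Part (a) is the Crofton–Ledoux inequality [7], and part (b) is an averaged form of Neeman's rounding argument [5]. We prove both in Appendix A.

**Lemma 1.** *(a) For all $t\ge0$, $N(t)\le\sqrt{2/\pi}\;t\,\mathrm{Per}(A)$.*

*(b) Let $t>0$, with $t\le1$ in Gaussian space. For every measurable $A$, there is a random set $B$ with*
$$\mathbb E\,\mathrm{Per}(B)\le\sqrt{\pi/2}\;N(t)/t,\qquad\mathbb E\,\mu(A\triangle B)\le3N(t).$$

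### 2.4 The excess cost and its main causes

Two steps account for the factor $\eta^{-3}$.

- **Worst-case rounding.** An outcome of $B$ with nearly average perimeter is only guaranteed to lie within about $N(t)/\eta$ of $A$. The test therefore takes $N(t)\approx\varepsilon\eta$.
- **Global estimation.** Estimating $N(t)$ to relative error $\eta$ from independent pairs costs $1/(\eta^2N(t))$ queries, whatever the shape of the boundary.

Appendix B nearly removes the first loss. Reaching the optimal exponent also requires removing the second.

## 3. Local Stability and Query Complexity

### 3.1 Stability-based bounds

**Theorem 3 (Stability-based tester).** *Let $\zeta=\max\{\eta,\varepsilon\}$ and $S\ge40/\zeta$. On the torus and in Gaussian space of any dimension, there is an $(S,\eta,\varepsilon)$-tester that makes*
$$O\!\left(\frac{\log(2/\zeta)}{\varepsilon\zeta}\right)$$
*queries in two rounds. There is also a non-adaptive tester with $O(\log^2(2/\zeta)/(\varepsilon\zeta))$ queries.*

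To define the statistic behind this theorem, set
$$\lambda=\lceil\log_2(2/\zeta)\rceil,\qquad\alpha=\frac{\varepsilon}{200},\qquad\delta=\frac{\zeta}{40},\qquad t_j=2^j\sqrt{\frac\pi2}\,\frac\alpha S.$$
Let $L$ be the least nonnegative integer with $2^L\ge1/(\zeta\lambda)$. Since $\zeta\lambda\le2$ and $S\ge40/\zeta$,
$$L+1\le\lambda,\qquad2^L\le\frac2{\zeta\lambda},\qquad t_L\le1.\tag{2}$$
The time $R$ in the definition of stability is exponential with mean $t_L$.

For $j<L$, let $D_j(s)$ indicate that $b(s)$ differs from both $b(s-t_j)$ and $b(s+t_j)$. This event reveals two boundary crossings that are invisible at the next coarser scale. Let $D_L(s)$ indicate that $b(s)\ne b(s-t_L)$. Put
$$q_j=\mathbb E D_j(0),\qquad p=N(t_0),\qquad V=\sum_{j<L}4^{-j}q_j.$$
The score $\Xi$ of an input is defined by
$$Y_j=\mathbf 1\{b(R)\ne b(0)\}\Big(D_j(0)+e^{t_j/t_L}\,\mathbf 1\{R>t_j\}\,D_j(t_j)\Big),$$
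$$\Xi=\sum_{j=0}^L2^{-j}Y_j-\frac1{4\lambda}\sum_{j<L}4^{-j}Y_j.\tag{3}$$

**Lemma 2 (Estimation via unstable inputs).** *The score vanishes at every stable input. Moreover,*
$$\mathbb E\,\Xi=p-\frac V{4\lambda},\qquad\mathbb E\,\Xi^2\le16\,(V+\zeta\lambda p).$$

If $\mathrm{Per}(A)\le S$, then Lemma 1(a) gives $p\le\alpha$. The next lemma shows that a far set exceeds this value by a margin that grows with $V$.

**Lemma 3 (Margin via instability).** *If $S\ge40/\zeta$ and $A$ is far, then*
$$p-\frac V{2\lambda}>(1+2\delta)\alpha.$$

In both cases, the mean score is therefore at least $\delta\alpha+V/(4\lambda)$ away from $(1+\delta)\alpha$. The same quantity $V$ appears in the variance and in the margin, so the tester needs no prior bound on it.

**Theorem 4 (Lower bound).** *For every $S>0$, in both spaces and in every dimension, an adaptive $(S,\eta,\varepsilon)$-tester needs*
$$\Omega\!\left(\frac1\varepsilon\min\Big\{\frac1\eta,\ \frac1\varepsilon,\ \sqrt S\Big\}\right)$$
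*queries.*

Theorems 3 and 4 immediately give the following.

**Corollary 1.** *For $S\ge40/\zeta^2$, the query complexity lies between $\Omega(1/(\varepsilon\zeta))$ and $O(\log(2/\zeta)/(\varepsilon\zeta))$. In particular, exact testing takes $\widetilde\Theta(\varepsilon^{-2})$ queries for $S\ge40/\varepsilon^2$.*

On the line, both the logarithm and the restriction on $S$ can be removed.

**Theorem 5 (Unions of intervals).** *Let $k\ge1$. Consider distinguishing unions of at most $k$ intervals in $[0,1)$ from sets at distance more than $\varepsilon$ from every union of at most $(1+\eta)k$ intervals. The query complexity is*
$$\Theta\!\left(\frac1\varepsilon\min\Big\{\frac1\eta,\ \frac1\varepsilon,\ \sqrt k\Big\}\right),$$
*and a non-adaptive tester attains it.*

In active testing [3], distance is measured under an unknown distribution on $\mathbb R$. Labels may be requested only for points in an unlabeled sample from that distribution.

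**Corollary 2 (Active testing).** *The worst-case label complexity of actively testing unions of $k$ intervals, with $\eta=0$, is $\Theta(\varepsilon^{-1}\min\{\sqrt k,1/\varepsilon\})$. An unlabeled sample of size $O((k/\varepsilon)\log(1/\varepsilon))$ suffices.*

### 3.2 Comparison with earlier decompositions

With [1] we share a per-input stability check and the principle of charging only unstable inputs. We use none of its theorems. Per-input noise sensitivity also appears in the analysis of [3], although the tester there estimates only its average.

Telescoping over scales is the multilevel Monte Carlo method [9], and Giles and Haji-Ali [10] combine it with extra effort near a discontinuity. The three-point identity behind $D_j$ is the one that makes noise sensitivity subadditive [8]. The new steps are the exact transfer of all scales to unstable inputs in Lemma 2 and the conversion of variance into margin in Lemma 3.

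## 4. Implementation of the Proposed Testers

### 4.1 Per-input stability tester

**Algorithm 1.**

1. Draw $m=\lceil8400\lambda/(\delta\alpha)\rceil$ independent triples $(X,Z,R)$. Query $b(0)$ and $b(R)$ for each.
2. Reject if more than $m/\lambda$ inputs are unstable.
3. For each unstable input, query $b(-t_j)$, $b(t_j)$ and $b(2t_j)$ for $0\le j\le L$, and compute its score (3). Give each stable input the score $0$.
4. Accept if and only if the average of the $m$ scores is at most $(1+\delta)\alpha$.

### 4.2 Grid tester for intervals

Put $\xi=\max\{\eta,\varepsilon,k^{-1/2}\}$. Choose a power of two $h_0\in(\varepsilon/(64k),\,\varepsilon/(32k)]$ and an integer $J\ge0$ with $2^J\in(1/(2\xi),\,1/\xi]$. For $0\le j\le J$, define
$$h_j=2^jh_0,\qquad\Gamma_j=h_j\mathbb Z\cap[0,1),\qquad\delta_j=\frac\xi4\,2^{3(J-j)/4}.$$
Let $n_j$ be the number of maximal blocks of ones of $f$ along $\Gamma_j$. Let $g_0(x)=f(h_0\lfloor x/h_0\rfloor)$, and let $d_0$ be the measure of $\{f\ne g_0\}$.

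Set $f=0$ on the negative numbers. Then a uniform $x\in\Gamma_j$ satisfies $f(x)=1$ and $f(x-h_j)=0$ with probability $h_jn_j$. Hence both $d_0$ and $h_jn_j$ can be estimated with two queries per trial.

**Algorithm 2.** Accept if and only if every check reports its first alternative.

1. Distinguish $d_0\le\varepsilon/16$ from $d_0>\varepsilon/4$, with error probability $1/20$.
2. For each $j\le J$, distinguish $n_j\le k$ from $n_j>(1+\delta_j)k$, with error probability $2^{j-J}/20$.
3. If $\xi=k^{-1/2}$, query all of $\Gamma_J$ and decide whether $n_J\le k$ or $n_J>k$.

### 4.3 Computational complexity

Algorithm 1 makes $2m$ queries in its first round. By (2), it makes at most $3(L+1)m/\lambda\le3m$ in its second. The total is $O(\lambda/(\varepsilon\zeta))$. Making the queries of step 3 for every input gives a non-adaptive tester with $O(\lambda m)$ queries.

In Algorithm 2, step 1 costs $O(1/\varepsilon)$ queries. We have $\delta_j\le1/4$ and $h_Jk\ge\varepsilon/(128\xi)$. By the multiplicative Chernoff bound, level $j=J-i$ of step 2 costs
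$$O\!\left(\frac{i+1}{h_jk\,\delta_j^2}\right)=O\!\left(\frac{(i+1)\,2^{-i/2}}{\varepsilon\xi}\right).$$
Step 3, when it is used, costs $1/h_J\le128/(\varepsilon\xi)$. The total is $O(1/(\varepsilon\xi))$.

## 5. Results and Discussion

Table 1 compares the query bounds.

| Problem | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| $k$ intervals, $\eta=0$, $k\ge\varepsilon^{-2}$ | $\varepsilon^{-3.5}$ [4] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| The same, active model | $\varepsilon^{-4}$ [3] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Any dimension, $\eta\ge\varepsilon$, $S\ge40/\eta^2$ | about $\varepsilon^{-1}\eta^{-3}$ [5] | $\varepsilon^{-1}\eta^{-1}\log(2/\eta)$ | $\varepsilon^{-1}\eta^{-1}$ |
| Any dimension, $\eta=0$, $S\ge40/\varepsilon^2$ | [5] requires $\eta>0$ | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\varepsilon^{-2}$ |

*Table 1. Query bounds, up to constant factors.*

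Exact testing of a large boundary thus costs, up to a logarithm, as much as estimating the volume of a set to accuracy $\varepsilon$. The hard instances of Theorem 4 depend on one coordinate only. In this regime, higher dimension adds at most a logarithmic factor to the cost.

## 6. Conclusion

We determined the query complexity of testing unions of intervals up to constants. We also determined that of testing surface area, in every dimension and for $S\ge40/\zeta^2$, up to one logarithmic factor. The general tester spends additional queries only on unstable inputs, and the instability that raises its variance also widens its margin.

Two limitations remain. We do not know whether the logarithm in Theorem 3 is necessary. For $S<40/\zeta^2$, our bounds need not match outside the interval problem, although Appendix B improves the earlier dependence on $\eta$ for every $S$.

## Appendix A. Proofs

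### A.1 Proof of Lemma 1

(a) For smooth $g$, the independence of position and velocity gives
$$\mathbb E|g(X_t)-g(X_0)|\le\int_0^t\mathbb E|\langle\nabla g(X_s),\dot X_s\rangle|\,ds=t\sqrt{2/\pi}\int|\nabla g|\,d\mu.$$
Apply this to the smooth approximations of $\mathbf 1_A$.

(b) The claim is trivial if $\mu(A)\in\{0,1\}$, so assume otherwise. Define $Uf(x)=\mathbb Ef(\rho x+\sigma Z)$. On the torus, take $\rho=1$ and $\sigma^2=t^2/2$. In Gaussian space, take $\rho=\sqrt{\cos t}$ and $\sigma^2=1-\cos t$. In both cases $\rho/\sigma\le\sqrt2/t$, since $1/\cos t-1\ge t^2/2$.

The operator $U$ is self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$, and $U^2$ is the transition operator from $X_0$ to $X_t$. The function $u=Uf$ is smooth, takes values in $(0,1)$, and satisfies
$$N(t)=2\int u(1-u)\,d\mu,\qquad\|u-f\|_1=2\langle f,f-Uf\rangle\le2\langle f,f-U^2f\rangle=N(t).\tag{4}$$

For a unit vector $e$, we have $\partial_eu(x)=(\rho/\sigma)\,\mathbb E[f(\rho x+\sigma Z)\langle Z,e\rangle]$. Among events of probability $u(x)$, a half-space maximizes the integral of $\langle Z,e\rangle$, with value $I(u(x))$. Hence
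$$|\nabla u|\le\frac{\sqrt2}t\,I(u).\tag{5}$$

Let $w(s)=\sqrt\pi\,s(1-s)/I(s)$. This is a probability density on $(0,1)$, because $\int_{\mathbb R}\Phi(1-\Phi)=1/\sqrt\pi$. Concavity of $I$ gives $I(s)\ge\sqrt{2/\pi}\min\{s,1-s\}$, so $w\le\pi/\sqrt2<3$.

Draw $s$ from $w$ and put $B=\{u>s\}$. By coarea, (5) and (4),
$$\mathbb E\,\mathrm{Per}(B)=\int w(u)|\nabla u|\,d\mu\le\frac{\sqrt{2\pi}}t\int u(1-u)\,d\mu=\sqrt{\frac\pi2}\,\frac{N(t)}t.$$
Also $\mathbb E\,\mu(A\triangle B)\le3\int_0^1\mu(A\triangle\{u>s\})\,ds=3\|u-f\|_1\le3N(t)$. ∎

### A.2 Proof of Lemma 2

Every $Y_j$ vanishes at a stable input, and so does $\Xi$.

For $j<L$, the labels are binary, so
$$\mathbf 1\{b(-t_j)\ne b(0)\}+\mathbf 1\{b(0)\ne b(t_j)\}=\mathbf 1\{b(-t_j)\ne b(t_j)\}+2D_j(0).$$
Put $p_j=2^{-j}N(t_j)$. Taking expectations and using stationarity gives
$$p_j-p_{j+1}=2^{-j}q_j\ \ (j<L),\qquad p_L=2^{-L}q_L,\qquad p=\sum_{j=0}^L2^{-j}q_j.\tag{6}$$

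Now let $j\le L$. When $D_j(0)=1$, the labels $b(0)$ and $b(-t_j)$ differ, so exactly one of them differs from $b(R)$. Thus
$$q_j=\mathbb E\big[D_j(0)\mathbf 1\{b(R)\ne b(0)\}\big]+\mathbb E\big[D_j(0)\mathbf 1\{b(R)\ne b(-t_j)\}\big].$$
By stationarity, the second term equals $\mathbb E[D_j(t_j)\mathbf 1\{b(R+t_j)\ne b(0)\}]$. The law of $R+t_j$ has density $e^{t_j/t_L}\mathbf 1\{r>t_j\}$ with respect to the law of $R$. Hence $\mathbb EY_j=q_j$, and (6) gives the mean of $\Xi$.

Finally, $0\le Y_j\le1+e<4$ and $0\le\Xi\le\sum_j2^{-j}Y_j$. Therefore
$$\mathbb E\,\Xi^2\le2\sum_{j=0}^L2^{-j}\,\mathbb E\Big[Y_j\sum_{i\ge j}2^{-i}Y_i\Big]\le16\sum_{j=0}^L4^{-j}q_j.$$
The last term of this sum is $4^{-L}q_L=2^{-L}p_L\le\zeta\lambda p$. ∎

### A.3 Proof of Lemma 3

We first replace a random set by a single set.

**Lemma 4 (Patching).** *Suppose that a random set $B$ has $\mathbb E\,\mathrm{Per}(B)\le P<\infty$ and $\mathbb E\,\mu(A\triangle B)\le d$. Then some set $B'$ has $\mathrm{Per}(B')\le P+2$ and $\mu(A\triangle B')\le5d$.*

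*Proof.* The mean of the random vector $(\mathrm{Per}(B),\mu(A\triangle B))$ is a convex combination of finitely many of its values. Among mixtures of the corresponding sets, minimize the mean perimeter subject to mean distance at most $d$. This linear program has an optimal solution supported on at most two sets.

We obtain sets $E_0,E_1$ with perimeters $P_0,P_1$ and distances $a_0\le a_1$ from $A$, and a weight $\theta\in[0,1]$, such that
$$(1-\theta)P_0+\theta P_1\le P,\qquad(1-\theta)a_0+\theta a_1\le d.$$
In particular $a_0\le d$. If $P_0\le P$, take $B'=E_0$. Otherwise $\theta>0$ and $P_1<P_0$. Put $r=\lfloor1/\theta\rfloor$, so that $\theta\le1/r\le2\theta$.

Cut $\Omega$ along hyperplanes $x_1=\text{const}$ into closed slabs $H_1,\dots,H_r$ that contain equal shares of the measure of $E_0\triangle E_1$. Let $B^{(i)}$ agree with $E_1$ in $H_i$ and with $E_0$ elsewhere. Each slab is bounded by at most two hyperplanes, each of weighted area at most $1$. By locality,
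$$\mathrm{Per}(B^{(i)})\le P_0-\mathrm{Per}(E_0;H_i)+\mathrm{Per}(E_1;\mathrm{int}\,H_i)+2.$$
The slabs cover $\Omega$ and have disjoint interiors. Averaging over $i$, some $B^{(i)}$ has perimeter at most
$$P_0-(P_0-P_1)/r+2\le P+2.$$
Its distance from $A$ is at most $a_0+(a_0+a_1)/r\le d+4\theta a_1\le5d$. ∎

To prove Lemma 3, suppose that $p-V/(2\lambda)\le(1+2\delta)\alpha$. We show that $A$ is not far. By (6), $V\le p$, so $p\le2(1+2\delta)\alpha\le3\alpha$.

For $0\le j\le L$, Lemma 1(b) at time $t_j$ gives a random set $B_j$ with
$$\mathbb E\,\mathrm{Per}(B_j)\le\frac S\alpha\,p_j,\qquad\mathbb E\,\mu(A\triangle B_j)\le3\cdot2^jp_j\le3\cdot2^jp.$$
Choose $B_j$ with probability $2^{-j}/\lambda$ for $1\le j\le L$, and choose $B_0$ with the remaining probability. The expected distance from $A$ is at most $3p+3pL/\lambda\le6p$.

By (6), $p-p_j\ge2^{-(j-1)}q_{j-1}$. The expected perimeter is therefore at most
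$$\frac S\alpha\Big(p-\frac1\lambda\sum_{j=1}^L2^{-j}(p-p_j)\Big)\le\frac S\alpha\Big(p-\frac V{2\lambda}\Big)\le(1+2\delta)S.$$

Next, independently with probability $\varepsilon/10$, replace the chosen set by the empty set. The expected distance is now at most $6p+\varepsilon/10\le\varepsilon/5$. The expected perimeter is at most $(1+2\delta-\varepsilon/10)S$.

Lemma 4 gives a set within distance $\varepsilon$ of $A$ whose perimeter is at most
$$\Big(1+2\delta-\frac\varepsilon{10}\Big)S+2\le\Big(1+\frac{\zeta-\varepsilon}{10}\Big)S\le(1+\eta)S.$$
Here we used $2\delta=\zeta/20$ and $2\le\zeta S/20$. Thus $A$ is not far. ∎

### A.4 Proof of Theorem 3

The query counts were established in Section 4.3. It remains to show that Algorithm 1 is correct.

Suppose that $\mathrm{Per}(A)\le S$. By Lemma 1(a) and (2), an input is unstable with probability
$$\mathbb EN(R)\le\sqrt{2/\pi}\,S\,t_L=2^L\alpha\le\frac1{100\lambda}.$$
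By Markov's inequality, step 2 rejects with probability at most $1/100$. Also $p\le\alpha$, so Lemma 2 gives $\mathbb E\,\Xi\le\alpha-V/(4\lambda)$.

If instead $A$ is far, Lemmas 2 and 3 give $\mathbb E\,\Xi>(1+2\delta)\alpha+V/(4\lambda)$.

In both cases, $\mathbb E\,\Xi$ lies on the correct side of $(1+\delta)\alpha$, at a distance
$$\Delta\ge\delta\alpha+\frac V{4\lambda}.$$
This implies $V\le4\lambda\Delta$ and $\zeta\alpha\le40\Delta$. It also implies $p=\mathbb E\,\Xi+V/(4\lambda)\le2\alpha+2\Delta$. By Lemma 2,
$$\mathbb E\,\Xi^2\le16\,(4+80+2)\,\lambda\Delta\le1400\,\lambda\Delta.$$
By Chebyshev's inequality, the average of $m$ independent scores falls on the wrong side with probability at most
$$\frac{1400\lambda}{m\Delta}\le\frac{1400\lambda}{m\delta\alpha}\le\frac16.$$
The total error probability is below $1/3$ in both cases. ∎

### A.5 Proof of Theorem 4

Let $K\ge1$ be an integer and put $\ell=1/(2K+1)$. Consider the slabs
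$$C_i=\{x:(2i-1)\ell\le x_1<2i\ell\},\qquad1\le i\le K.$$
In both spaces $w_i=\mathrm{Per}(C_i)\in[0.48,2]$. The perimeter of a union of slabs is the sum of their $w_i$. Put $W=\sum_iw_i$.

Let $\psi$ be piecewise linear, equal to $-1$ at each $(2i-1)\ell$, equal to $1$ at each $2i\ell$, and zero outside $(0,1)$. The field $z=\psi(x_1)e_1$ satisfies $|\mathrm{div}_\mu z|\le2/\ell+1\le7K$. For every union $A$ of slabs, $\int_A\mathrm{div}_\mu z\,d\mu=\mathrm{Per}(A)$. Thus (1) gives, for every set $B$,
$$\mathrm{Per}(B)\ge\mathrm{Per}(A)-7K\,\mu(A\triangle B).\tag{7}$$

Let $A_r$ contain each slab independently with probability $r$. A query reveals at most one of these independent bits. Put $\xi=\max\{\eta,\varepsilon,S^{-1/2}\}$, and suppose that the tester makes at most $Q$ queries. We must show that $Q=\Omega(1/(\varepsilon\xi))$.

*Case $\xi\le1/300$.* Set
$$\beta=100\xi,\qquad K=\Big\lfloor\frac{\beta S}{8\varepsilon}\Big\rfloor,\qquad r_0=\frac{(1-\beta)S}W,\qquad r_1=\frac{(1+3\beta)S}W.$$
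Then $\beta\le1/3$, $K\ge12S$ and $K\ge\beta S/(16\varepsilon)$. In particular $r_1\le1/2$.

For $r\in\{r_0,r_1\}$, the perimeter of $A_r$ has mean $rW$ and variance at most $2rW\le4S$. It is therefore within $\beta S$ of its mean, except with probability $4/(\beta^2S)\le4\cdot10^{-4}$.

Outside these exceptional events, $\mathrm{Per}(A_{r_0})\le S$ and $\mathrm{Per}(A_{r_1})\ge(1+2\beta)S$. By (7), $A_{r_1}$ is then at distance at least $\beta S/(7K)>\varepsilon$ from every set of perimeter at most $(1+\eta)S$. The two laws of the tester's transcript must therefore have total variation distance at least $1/4$.

Each newly revealed bit contributes Kullback–Leibler divergence at most
$$\frac{(r_1-r_0)^2}{r_1(1-r_1)}\le\frac{32\beta^2S}W=O(\beta\varepsilon).$$
The chain rule and Pinsker's inequality give $Q=\Omega(1/(\beta\varepsilon))$, as required.

*Case $\xi>1/300$.* It suffices to prove $Q=\Omega(1/\varepsilon)$. Compare the empty set with $A_{20\varepsilon}$, and let $K\to\infty$. With probability tending to one, $\mathrm{Per}(A_{20\varepsilon})\ge9\varepsilon K$. For large $K$, this set is then far by (7). The tester sees a label $1$ with probability at most $20\varepsilon Q$, so $Q=\Omega(1/\varepsilon)$. ∎

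### A.6 Proof of Theorem 5

For the lower bound, use the instances of A.5 on the circle with $S=2k$. A union of slabs with perimeter at most $2k$ consists of at most $k$ intervals. Conversely, every union of at most $(1+\eta)k$ intervals has perimeter at most $(1+\eta)S$. The same proof therefore applies.

For the upper bound, use Algorithm 2. Its checks have total error probability at most $3/20$. If $A$ is a union of at most $k$ intervals, then $d_0\le2kh_0\le\varepsilon/16$ and every $n_j\le k$. The algorithm accepts unless a check errs.

Now suppose that $d_0\le\varepsilon/4$, that $n_j\le(1+\delta_j)k$ for all $j$, and that $n_J\le k$ if step 3 is used. It suffices to show that $A$ is not far.

We construct functions $g_0,\dots,g_J$ such that $g_j$ agrees with $f$ on $\Gamma_j$ and consists of at most $\max\{n_j,k\}$ intervals. The function $g_0$ has these properties.

Given $g_j$, repeat the following step while more than $\max\{n_{j+1},k\}$ intervals remain. Some interval, or some gap between consecutive intervals, contains no point of $\Gamma_{j+1}$. Otherwise $f$ would have more than $n_{j+1}$ blocks on that grid. Flip the label on this interval or gap. This removes one interval, changes a length of at most $h_{j+1}$, and preserves the values on $\Gamma_{j+1}$.

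At most $\delta_jk$ flips produce $g_{j+1}$. The distance from $g_0$ to $g_J$ is therefore at most
$$\sum_{j<J}2h_j\delta_jk\le\frac{h_Jk\xi}2\sum_{i\ge1}2^{-i/4}\le\frac\varepsilon8,$$
because $h_Jk\xi\le\varepsilon/32$.

If $\xi=k^{-1/2}$ or $\xi=\eta$, then $g_J$ has at most $(1+\eta)k$ intervals. Otherwise $\xi=\varepsilon$, and we delete the shortest interval until at most $k$ remain. This takes at most $\varepsilon k/4$ deletions, each of length at most $1/k$. In all cases, the total distance from $f$ is at most $\varepsilon/4+\varepsilon/8+\varepsilon/4<\varepsilon$. ∎

### A.7 Proof of Corollary 2

The lower bound is Theorem 5, applied under the uniform distribution.

For the upper bound, draw $M=O((k/\varepsilon)\log(1/\varepsilon))$ points and sort them as $x_1\le\dots\le x_M$. Unions of $k$ intervals have VC dimension $2k$. By the relative deviation bound [12], with probability $0.99$, each such union with true error above $\varepsilon$ has empirical error above $\varepsilon/2$.

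Define $\tilde f=f(x_i)$ on $[(i-1)/M,\,i/M)$, and run Algorithm 2 on $\tilde f$ with accuracy $\varepsilon/2$. Each query costs at most one label. If $f$ is a union of at most $k$ intervals, so is $\tilde f$.

Conversely, suppose that $\tilde f$ is within $\varepsilon/2$ of such a union $g$. Each distinct sample point corresponds to a block of $[0,1)$. Select one position in each block, choosing a position where $g=\tilde f$ whenever one exists. The values of $g$ at these positions define a union of at most $k$ intervals with empirical error at most $\varepsilon/2$. Hence, if $f$ is $\varepsilon$-far, then $\tilde f$ is $\varepsilon/2$-far with probability at least $0.99$. The total error is at most $0.01+3/20<1/3$. ∎

## Appendix B. Additional Result: Arbitrary Surface Area

Theorem 3 needs $S\ge40/\zeta$ to absorb the cuts made in Lemma 4. For every $S$, a sharper analysis of the original two-point test still improves the earlier bound.

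**Proposition 1.** *For all $S>0$ and $\eta\in(0,1]$, there is a non-adaptive $(S,\eta,\varepsilon)$-tester with $O\big(\sqrt{\log(2/\eta)}/(\varepsilon\eta^2)\big)$ queries.*

*Proof.* Put $P=(1+\eta)S$ and $G=\Phi(1-\Phi)$. Choose $y\ge4$ with $y=O(\sqrt{\log(2/\eta)})$ and $\int_{-y}^yG\ge(1-\eta/4)/\sqrt\pi$. Set
$$t=\frac\varepsilon{\sqrt2\,yP},\qquad a=\sqrt{2/\pi}\;tS=\frac\varepsilon{\sqrt\pi\,y(1+\eta)}.$$
In Gaussian space, assume for now that $t\le1$.

If $\mathrm{Per}(A)\le S$, then $N(t)\le a$. We claim that $N(t)\ge(1+\eta/2)a$ if $A$ is far. The two cases can then be distinguished with $O(1/(a\eta^2))$ independent pairs, as required.

The claim is immediate if $N(t)>\varepsilon/4$, so assume otherwise. With $u$ as in A.1, put $v=(t/\sqrt2)\,\Phi^{-1}(u)$. By (5), $|\nabla v|\le1$. By (4), the set $\{v>0\}$ is within $2\|u-f\|_1\le\varepsilon/2$ of $A$.

If $\mu(0<v\le r)\le\varepsilon/2$, then each set $\{v>s\}$ with $0\le s\le r$ is within $\varepsilon$ of $A$. Its perimeter therefore exceeds $P$, and coarea gives $\mu(0<v\le r)\ge Pr$. The same argument applies to $\{-r<v\le0\}$. Hence, for all $r>0$,
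$$\mu(|v|\le r)\ge\min\{2Pr,\varepsilon\}.$$
The function $G$ is even and decreasing on $[0,\infty)$. Integrating over its level sets gives
$$N(t)=2\int G(\sqrt2\,v/t)\,d\mu\ge\sqrt2\,tP\int_{-y}^yG\ge(1+\eta)(1-\eta/4)\,a\ge(1+\eta/2)\,a.$$

It remains to treat Gaussian space with $t>1$. Then $S<\varepsilon/(4\sqrt2)$, so $\mathrm{Per}(A)\le S$ implies $N(1)\le\varepsilon/7$. A far set has $\varepsilon<\mu(A)<1-\varepsilon$. The Hermite expansion then gives
$$N(1)\ge2(1-\cos1)\,\mu(A)(1-\mu(A))\ge0.45\,\varepsilon.$$
These cases can be distinguished with $O(1/\varepsilon)$ pairs. ∎

## References

[1] A.-R. Nuhu, P. M. Kebria, V. Hemmati, M. N. Mahmoud, E. Tunstel, A. Homaifar. Upper bounds on the generalization error of deep learning models via local robustness and stability. arXiv:2606.16883, 2026.

[2] M. Kearns, D. Ron. Testing problems with sublearning sample complexity. *J. Comput. Syst. Sci.* 61, 2000.

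[3] M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. *FOCS*, 2012.

[4] P. Kothari, A. Nayyeri, R. O'Donnell, C. Wu. Testing surface area. *SODA*, 2014.

[5] J. Neeman. Testing surface area with arbitrary accuracy. *STOC*, 2014.

[6] A. De, E. Mossel, J. Neeman. Is your function low-dimensional? *COLT*, 2019.

[7] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118, 1994.

[8] G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.

[9] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[10] M. B. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* 7, 2019.

[11] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

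[12] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
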